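# Learning DNFs and Constant-Depth Circuits using NP Assistants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vinodchandran asked whether DNF formulae can be learned in polynomial time with a teaching assistant in NP. We show that they can if and only if $\mathrm{PH}=\mathrm{P}^{\mathrm{NP}}$, and that the same is true for circuits of each fixed depth $d\ge 3$. The proofs also determine the approximability of constant-depth logic minimization. For every $\varepsilon>0$, finding an equivalent DNF within a factor $N^{1-\varepsilon}$ of the shortest is $\Sigma_2^p$-hard, where $N$ is the length of the given DNF. The same factor holds for circuits and for formulae of every fixed depth $d\geq 3$. The exponent is optimal.

## 1 Introduction

This paper is about the computational power needed to produce a short description of a concept in a prescribed form. We study this in the teaching assistant model of Arvind and Vinodchandran [4].

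**Learning with NP assistants.** In this model a deterministic learner puts its questions to an assistant, and the assistant has oracle access to the target concept. The learner must finish with an exact representation of the target from the class being learned. An assistant in NP can answer membership queries, find counterexamples to any circuit, and solve satisfiability problems for the learner.

Vinodchandran [22] proved that if Boolean circuits are learnable with an NP-assistant, then $\mathrm{SAT}\in\mathrm{P/poly}$ implies $\mathrm{PH}=\mathrm{P}^{\mathrm{NP}}$. He ended by asking whether DNFs are learnable with an NP-assistant. The NP-hardness results for learning DNFs by DNFs [2, 10] do not answer this, since the assistant solves NP problems.

There is even some reason to expect a positive answer. Bshouty, Cleve, Gavaldà, Kannan, and Tamon [7] showed that a randomized learner with equivalence queries and an NP oracle learns circuits, and learns DNFs using hypotheses of depth three. The remaining task is to turn such a hypothesis into a DNF that is at most polynomially longer than necessary. This is a weak form of logic minimization.

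**Prior results on minimization.** Umans proved that DNF minimization is $\Sigma_2^p$-complete [21] and began the study of its approximability [20]. Dick and Umans [9] raised the hardness factors for several variants of the problem from $N^{1/4-\varepsilon}$ to $N^{1/3-\varepsilon}$ or $N^{1/2-\varepsilon}$. Optimal factors are known for some related problems, such as finding one short certificate for the value of a circuit [19, 6].

For formulae of depth $d\ge3$, and of unbounded depth, Buchfuhrer and Umans [8] proved that exact minimization is $\Sigma_2^p$-complete under Turing reductions. Their work left open many-one reductions, the circuit versions, and approximability. Jaakkola [17] recently gave a many-one reduction for exact minimization of propositional formulae. When the input is a truth table the problem lies in NP, and Ilango [16] proved hardness results for constant-depth formulae in that setting.

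**New results in this paper.** We prove that the following statements are equivalent (Theorems 2 and 4).

- DNFs are learnable with an NP-assistant.
- For some $d\ge3$, depth-$d$ circuits are learnable with an NP-assistant.
- Every class whose representations can be evaluated in polynomial time is learnable with an NP-assistant.
- $\mathrm{PH}=\mathrm{P}^{\mathrm{NP}}$.

Thus the question of [22] has a negative answer unless the hierarchy collapses, and this assumption is necessary.

The equivalence comes from two hardness theorems. First, it is $\Sigma_2^p$-hard to tell whether a circuit has a DNF of polynomial length or needs exponentially many terms (Theorem 1). The same reduction shows that it is $\Sigma_2^p$-hard to tell whether a DNF of length $N$ can be shortened to length $N^{\varepsilon}$ or needs $N^{1-\varepsilon}$ terms (Corollary 1). Second, at every depth $d\ge3$ and for every constant $C$, it is $\Sigma_2^p$-hard to tell size at most $s$ from size more than $s^C$ (Theorem 3). This gives many-one completeness and the factor $N^{1-\varepsilon}$ for both circuits and formulae (Corollary 2). It answers all three questions left by [8] at every constant depth.

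Our reductions begin with two sets of strings that a short DNF separates when a $\Sigma_2^p$ statement is true. Here we use Umans's idea of encoding a witness by its neighbourhood in a suitable bipartite graph [20, 19], and the contrast between dense and sparse strings from Angluin's fingerprint argument [3].

The main difficulty is to obtain a total function. Membership in one of the two sets needs a proof. The proof must be part of the input, and a hypothesis could simply inspect it. We therefore demand a separate copy of the proof at every place where a string fails to be dense. A short DNF detects a faulty copy, but a term that rules out all the copies covers very few inputs. This step was suggested by locally simulatable proofs. A related device for making proof bits expensive to fix appears in [6].

## 2 Notation, definitions, and preliminary results

**Complexity theory.** A *depth-$d$ circuit* has $d$ alternating layers of AND and OR gates of unbounded fan-in, with literals as inputs. It is $\Sigma_d$ if its output gate is an OR, and $\Pi_d$ otherwise. Its *length* is its number of wires. Every gate other than the output feeds another gate, and in a *formula* it feeds exactly one. Our upper bounds are on the length of formulae and our lower bounds are on the number of gates or terms. A $k$-CNF or $k$-DNF has at most $k$ literals in each clause or term.

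We reduce from the $\Sigma_2^p$-complete problem $\mathrm{QSAT}_2$. An instance is a circuit $\varphi(w,u)$. A string $w$ is *good* if $\varphi(w,u)=1$ for all $u$, and $\varphi$ is a *yes-instance* if a good $w$ exists. By padding, we assume that $|w|=m$, that $|u|$ and the size of $\varphi$ are at most $m$, and that $m$ is sufficiently large in terms of the constants fixed in each proof.

We use two published results.

**Fact 1** ([12], Theorem 1.3 with $\alpha=1$ and $\varepsilon=1/2$). *For $2\le K\le2^m$ there is a bipartite graph with left side $\{0,1\}^m$, left degree $D=O(m^4)$, and at most $D^2K^2$ right vertices, in which every set of $K$ left vertices has at least $K$ neighbours. The neighbourhood $\Gamma(v)$ of a left vertex is computable in time polynomial in $m$.*

**Fact 2** ([18]). *Every $\#\mathrm P$ function can be approximated within any constant factor greater than one in deterministic polynomial time with a $\Sigma_2^p$ oracle.*

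**Learning theory.** A *representation class* specifies, for each $n$, a set of strings that represent Boolean functions of $n$ variables. The class is *evaluable* if representations can be recognized, and evaluated on a given input, in polynomial time. For a concept $c$, $\mathit{size}(c)$ is the number of bits in its shortest representation. We write DNF, $\mathrm{DEPTH}_d$, and CIRCUITS for the classes of DNF formulae, depth-$d$ circuits, and unrestricted circuits.

**Definition 1** ([4, 22]). *An* NP-assistant *is given by a nondeterministic polynomial-time oracle machine. For a target $c$ on $n$ variables with $\mathit{size}(c)\le l$, it answers a query $y$ positively if and only if the machine accepts $\langle0^n,0^l,y\rangle$ with oracle $c$. A class is* FP-learnable with an NP-assistant *if there are such an assistant and a deterministic polynomial-time learner that, on input $\langle0^n,0^l\rangle$, outputs a representation of $c$ in the class for every such target $c$.*

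**A separation problem.** Both reductions use the following construction. Fix an integer $k\ge1$, and put
$$L=m^6,\qquad g=kL+1,\qquad K=m^{7k^2+9},\qquad R=K^3,\qquad M=gR .$$
Index the bits of $x\in\{0,1\}^M$ by $\mathbf Z_M$, and partition $\mathbf Z_M$ into *groups* $G_1,\dots,G_R$ of size $g$. Throughout, the exponent in $M^{O(1)}$ is independent of $k$.

Take the graph of Fact 1. Since $D^2K^2\le M$, we may regard its right side as a subset of $\mathbf Z_M$. For $w\in\{0,1\}^m$ let
$$T_w=\bigcup_{i=1}^m\Gamma(w_1\cdots w_i0^{m-i}).$$
Then $|T_w|\le mD\le L$. Say that $x$ *contains* $w$ if $x$ is 1 on all of $T_w+t$ for some $t\in\mathbf Z_M$. Define
$$X^+=\{x \mid x\text{ has at most }k\text{ zeros in each group}\},$$
$$X^-=\{x \mid x\text{ has fewer than }K\text{ ones and contains no good }w\}.$$
These sets are disjoint, because a string in $X^+$ has at least $R\ge K$ ones. A *separator* is a function that is 1 on $X^+$ and 0 on $X^-$.

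**Lemma 1.**

1. *In time $M^{O(1)}$ one can construct a 3-CNF $B(x,z)$ such that $x\in X^-$ if and only if $B(x,z)=1$ for some $z$.*
2. *For a yes-instance, some monotone DNF with $M$ terms is a separator.*
3. *For a no-instance, $X^-$ consists of all strings with fewer than $K$ ones.*

*Proof.* (1) Let $x$ have fewer than $K$ ones. We first show how to list the strings that it contains. Fix $t$ and let $A=\{i-t\mid x_i=1\}$. Call a string $v$ of length $i\le m$ *viable* if $\Gamma(v_1\cdots v_j0^{m-j})\subseteq A$ for all $1\le j\le i$. Padding the viable strings of length $i$ with zeros gives distinct left vertices whose neighbours all lie in $A$. As $|A|<K$, there are fewer than $K$ of them.

Prefixes of viable strings are viable, so we can list the viable strings one length at a time. Those of length $m$ are exactly the $w$ with $T_w\subseteq A$. Repeating this for every $t$ takes time $M^{O(1)}$.

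A proof that $x\in X^-$ now supplies, for each listed $w$, a string $u$ with $\varphi(w,u)=0$. The verifier also counts the ones of $x$. The Cook–Levin construction applied to this verifier gives $B$.

(2) Let $w$ be good, and take $\bigvee_{t}\bigwedge_{i\in T_w+t}x_i$. This is 0 on $X^-$ by definition. A string in $X^+$ has at most $kR$ zeros, and each zero falsifies at most $L$ terms. Since $kRL<M$, some term is true.

(3) In this case no $w$ is good. □

## 3 Learning DNFs using NP assistants

We first prove the hardness theorem, and then apply it to minimization and to learning.

**Theorem 1.** *There are a constant $a$ and a polynomial-time algorithm with the following property. Given an instance $\varphi$ and an integer $1\le q\le m$, the algorithm outputs a DNF $\Delta$ of length at most $m^a$ such that the function*
$$F=\Delta\vee\bigwedge_{j=1}^q(y_j\vee y_j')$$
*has a DNF of length at most $m^a$ if $\varphi$ is a yes-instance, and has no DNF with fewer than $2^q$ terms if $\varphi$ is a no-instance.*

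*Proof.* Use the separation problem with $k=1$. Regard $G_1,\dots,G_R$ as sets of variables and call them the *large* groups. Add $q$ *small* groups $G_{R+j}=\{y_j,y'_j\}$ of new variables, and write $y$ for all these variables. Let
$$Y^+=\{(x,y)\mid\text{each of the }R+q\text{ groups has at most one zero}\},$$
$$Y^-=\{(x,y)\mid x\in X^-\text{ and some small group has two zeros}\}.$$
As in Lemma 1, construct a 3-CNF $B'(x,y,z)$ that is satisfiable in $z$ exactly when $(x,y)\in Y^-$.

Give each group $G_j$ its own copy $z_j$ of the variables $z$. The variables of $G_j$ and $z_j$ form *block* $j$. The terms of $\Delta$ are
$$\neg v\wedge\neg v'\wedge\neg\beta(x,y,z_j),$$
for every $j\le R+q$, all distinct $v,v'\in G_j$, and every clause $\beta$ of $B'$. So $\Delta=0$ says that each group with two zeros carries a correct proof that $(x,y)\in Y^-$. In particular,
$$\Delta=0\quad\Longrightarrow\quad(x,y)\in Y^+\cup Y^- .$$

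Suppose $\varphi$ is a yes-instance, and let $S(x)$ be the separator from Lemma 1. Both $S$ and $\bigwedge_j(y_j\vee y_j')$ are 1 on $Y^+$ and 0 on $Y^-$. They therefore agree wherever $\Delta=0$, and $F=\Delta\vee S$. Choose $a$ so that $m^a$ bounds the length of $\Delta$ plus the length of any monotone $M$-term DNF in $x$, for all $q\le m$.

Now suppose $\varphi$ is a no-instance. Define a distribution $\nu$ with independent blocks. In block $j$, one uniformly chosen variable of $G_j$ is 0, the rest of $G_j$ is 1, and $z_j$ is uniform. Then $F=1$ on the support of $\nu$. A term *touches* a block if it has a variable from that block.

**Claim 1.** *Let $\tau$ be a term that implies $F$ and has $\nu(\tau)>0$. Then $\tau$ touches all $q$ small blocks or at least $K/g$ large blocks.*

*Proof (of Claim 1).* Assume not. Take a point in the support of $\nu$ that satisfies $\tau$, and set all variables of $G_j$ to 0 in every untouched block $j$. Now $x$ has fewer than $K$ ones and some small group has two zeros. By Lemma 1(3), $(x,y)\in Y^-$. In every untouched block, replace $z_j$ by a proof of this fact.

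The resulting point still satisfies $\tau$. Each touched group has just one zero and each untouched group has a correct proof, so $\Delta=0$. Some small group has two zeros, so $F=0$. This is a contradiction. □

Under $\nu$, any literal of block $j$ is false with probability at least $1/|G_j|$. A term that touches all small blocks thus has probability at most $2^{-q}$. A term that touches at least $K/g$ large blocks has probability at most
$$\exp(-K/g^2)\le2^{-m}\le2^{-q},$$
since $K=m^{16}$ and $g=m^6+1$. The terms of a DNF for $F$ cover the support of $\nu$, so there are at least $2^q$ of them. □

**Corollary 1.** *For every $0<\varepsilon<1/2$, the following problem is $\Sigma_2^p$-hard under many-one reductions. Given a DNF of length $N$, distinguish the case that it has an equivalent DNF of length at most $N^\varepsilon$ from the case that every equivalent DNF has at least $N^{1-\varepsilon}$ terms.*

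*Proof.* Take $q=\lceil(a/\varepsilon)\log_2m\rceil$ in Theorem 1, and multiply out the conjunction in $F$. This takes polynomial time and gives a DNF whose length satisfies $2^q\le N\le(q+2)2^q$. Hence $m^a\le N^\varepsilon$, and $2^q\ge N^{1-\varepsilon}$ for large $m$. □

As $\varepsilon$ is arbitrary, approximation within $N^{1-\varepsilon}$ is $\Sigma_2^p$-hard whether we minimize terms or literals. Returning the input achieves the factor $N$.

**Theorem 2.** DNF *is* FP-*learnable with an* NP-*assistant if and only if $\mathrm{PH}=\mathrm{P}^{\mathrm{NP}}$. In that case every evaluable representation class is* FP-*learnable with an* NP-*assistant.*

*Proof.* Suppose a learner and an assistant for DNF exist. Attach polynomial clocks to both, so that their time bounds hold for all oracles. Given $\varphi$, apply Theorem 1 with $q=m$. This gives a circuit of polynomial size for a function $F$ on $n$ variables. Let $l=m^{O(1)}$ be enough bits to encode any DNF of length $m^a$ on these variables.

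Run the learner on $\langle0^n,0^l\rangle$ with target $F$. The assistant's oracle calls can be answered by evaluating the circuit, so each query of the learner becomes an ordinary NP query. Accept if the output is a DNF equivalent to $F$. This test takes one more NP query.

For a yes-instance, $\mathit{size}(F)\le l$, so the learner succeeds. For a no-instance, it does not have time to write $2^m$ terms. Hence $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}$, which gives $\mathrm{PH}=\mathrm P^{\mathrm{NP}}$.

Conversely, assume $\mathrm{PH}=\mathrm P^{\mathrm{NP}}$ and fix an evaluable class. We use the sampled majority votes of [7]. For a set $E$ of labelled examples, let $V$ be the set of representations of at most $l$ bits that are consistent with $E$. Let $V(x,b)$ consist of those members of $V$ that have value $b$ on $x$.

Let $h$ be the majority of $18n+1$ independent uniform members of $V$. If $|V(x,b)|<|V|/3$, Hoeffding's inequality gives $\Pr[h(x)=b]\le\exp(-(18n+1)/18)<2^{-n}$. By a union bound, some such $h$ has $|V(x,h(x))|\ge|V|/3$ for every $x$.

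Use Fact 2 to estimate $|V(x,b)|$ and $|V|$ within a factor $1.05$. Call a majority $h$ of $18n+1$ members of $V$ *balanced* if the estimated ratio $|V(x,h(x))|/|V|$ is at least $0.3$ for every $x$. A balanced $h$ exists by the previous paragraph, and for any balanced $h$ all the true ratios exceed $1/4$. Being balanced is a predicate in PH. The learner is as follows.

Learner$(0^n,0^l)$

1. $E\leftarrow\emptyset$.
2. Find a balanced $h$ for $E$.
3. **If** there is an $x$ with $h(x)\ne c(x)$, **then** find one, add $(x,1-h(x))$ to $E$, and **goto** 2.
4. Output a representation of at most $l$ bits that is equivalent to $h$.

Lines 2 and 4 are prefix searches over languages in PH that do not refer to the target. By assumption they can be carried out with queries to SAT. Line 3 is a prefix search with queries to an NP machine that has oracle $c$. One NP-assistant answers both kinds of query.

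Initially $|V|<2^{l+1}$. Each counterexample removes a quarter of $V$, and a representation of $c$ always remains. So line 4 is reached after $O(l)$ rounds, and it succeeds because $h$ then equals $c$. □

## 4 Learning constant-depth circuits using NP assistants

The function of Section 3 does not suffice at higher depths. For $k=1$ the set $X^+$ is defined by a 2-CNF, and a deeper circuit can absorb clauses of constant width at polynomial cost. We need a version in which $k$ is arbitrarily large while the exponent of the upper bound for yes-instances stays fixed.

**Theorem 3.** *Fix integers $d\ge3$ and $C\ge1$. A polynomial-time algorithm maps an instance $\varphi$ to an integer $s\ge m$ and a $\Sigma_d$ formula $\Phi$ on at most $s$ variables, such that:*

1. *for a yes-instance, $\Phi$ is equivalent to a $\Sigma_d$ formula of length at most $s$;*
2. *for a no-instance, every depth-$d$ circuit equivalent to $\Phi$ has more than $s^C$ gates.*

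*Proof.* We construct a base function $F$, prove a lower bound for it against disjunctions of $k$-CNFs, and then raise the depth. The constant $k$ is chosen at the end.

**The base function.** Take $X^+$, $X^-$ and $B$ from Lemma 1. Besides $x$, there are a copy $z_j$ of $z$ for each group, variables $p_{i,h}$ for $i\in\mathbf Z_M$ and $1\le h\le k$, and variables $v_{r,h}$ for $1\le r\le m^2$ and $1\le h\le k+1$. Think of each group as having $k$ permits, with $p_{i,h}=0$ meaning that position $i$ holds permit $h$. Let $\Delta$ have the following terms:

- (i) $\neg p_{i,h}\wedge\neg p_{i',h}$, for all $h$ and all distinct $i,i'$ in the same group;
- (ii) $\neg x_i\wedge p_{i,1}\wedge\dots\wedge p_{i,k}\wedge\neg\beta(x,z_j)$, for all $j$, all $i\in G_j$, and all clauses $\beta$ of $B$;
- (iii) $v_{r,1}\wedge\dots\wedge v_{r,k+1}$, for all $r$.

Each term has at most four negative literals, whatever $k$ is. The terms (iii) serve only to handle circuits whose output gate is an AND. Define $F=\Delta\vee[x\in X^+]$.

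Suppose $\Delta=0$ and $x\notin X^+$. Some group $G_j$ has more than $k$ zeros. By (i), one of these positions holds no permit. By (ii), $B(x,z_j)=1$, so $x\in X^-$. It follows that
$$F=\Delta\vee S\quad\text{for every separator }S.\tag{1}$$

The next claim is a covering argument of the kind used in [11, 23].

**Claim 2.** *Partition a set of variables into blocks, and let $\nu$ be a distribution with independent blocks. Suppose every conjunction of at most $k$ literals has probability 0 or at least $\gamma$. Let $H$ be a $k$-CNF with $\nu(H)\ge2^{-m}$. Then at most $k^2m/\gamma$ blocks can be fixed, to values of positive probability, so that $H$ is true at every point of the support that has these values.*

*Proof (of Claim 2).* We fix blocks in rounds, keeping the conditional probability of $H$ at least $2^{-m}$. A clause is *live* if its conditional probability of being false is positive. By independence, that probability is then at least $\gamma$. Every live clause has a variable in an unfixed block, since otherwise $H$ would have conditional probability 0.

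In each round, take a maximal family of live clauses no two of which have variables in a common unfixed block. If it has $f$ members, then $2^{-m}\le(1-\gamma)^f$, so $f\le m/\gamma$. Fix the at most $km/\gamma$ unfixed blocks that these clauses meet. By averaging, we can do so without decreasing the conditional probability of $H$.

A clause that is live after a round was live before it, and by maximality one of its blocks has just been fixed. After $k$ rounds no clause is live. □

**Claim 3.** *For a no-instance, neither $F$ nor $\neg F$ is a disjunction of at most $2^m$ $k$-CNFs.*

*Proof (of Claim 3).* We use the limit principle of [14]: a $k$-CNF accepts a point $\omega$ if, on each set of at most $k$ variables, $\omega$ agrees with some accepted point.

Consider $F$ first, and set all $v_{r,h}$ to 0. Block $j$ consists of $z_j$ and the variables $x_i,p_{i,h}$ with $i\in G_j$. Sample the blocks independently, as follows. Each of the $k$ permits independently goes to one of the $g$ positions or stays unused, with all $g+1$ outcomes equally likely. Set $x_i=0$ exactly when $i$ holds a permit, and choose $z_j$ uniformly.

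On the support we have $x\in X^+$, so $F=1$. To guarantee a conjunction of at most $k$ literals that has positive probability, it suffices to prescribe, for each literal, either one bit of some $z_j$ or the permits of one group. So Claim 2 applies with $\gamma=m^{-7k^2}\le(g+1)^{-k^2}$.

If $F$ is a disjunction of at most $2^m$ $k$-CNFs, one of them, $H$, has probability at least $2^{-m}$. Fix blocks as in Claim 2. Define $\omega$ to have the prescribed values on the fixed blocks. On every other block, put all $x_i=0$ and all $p_{i,h}=1$. The number of ones in $x$ is at most $gk^2m^{7k^2+1}<K$, so $x\in X^-$. In every unfixed block, let $z_j$ be a proof of this fact.

No term (i) is true at $\omega$. No term (ii) is true either, because zeros in fixed blocks hold permits and unfixed blocks have correct proofs. Hence $F(\omega)=0$.

Now take any set $I$ of at most $k$ variables. In an unfixed block, suppose $I$ has $b$ of the variables $x_i$. The variables $p_{i,h}$ of $I$ in this block mention at most $k-b$ permits. Give $b$ unmentioned permits to these $b$ positions, leave all other permits unused, and take $z_j$ from $\omega$. Doing this in every unfixed block gives a point of the support that has the fixed values and agrees with $\omega$ on $I$. This point satisfies $H$. By the limit principle $H(\omega)=1$, although $H$ implies $F$. This is a contradiction.

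For $\neg F$, set $x=0^M$, set all $p_{i,h}=1$, and let every $z_j$ prove that $0^M\in X^-$. Then $\neg F$ says that no row $v_r$ is all ones. Take the rows as blocks, each uniform over the strings other than $1^{k+1}$, and take $\gamma=2^{-k(k+1)}$. If $\neg F$ is a disjunction of at most $2^m$ $k$-CNFs, apply Claim 2 to the most probable one. Fewer than $m^2$ rows are fixed. Set the remaining rows to all ones. Any $k$ variables miss a bit in each row, so the limit principle shows that this point is accepted. But $\neg F$ is false there. □

**Raising the depth.** Write $H\circ\mathrm{OR}_t$ for the function obtained by replacing each variable of $H$ with the OR of $t$ new variables, and similarly for AND. A *$(j,k)$-circuit* is a depth-$j$ circuit whose inputs are decision trees of depth at most $k$. The trees are not counted as gates.

We remove one layer at a time by a block restriction in the manner of [13, 15]. The switching lemma we need follows from Razborov's encoding argument (see [5]), which we include.

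**Claim 4.** *Consider a distribution on restrictions such that $\Pr[\rho']\ge\theta\Pr[\rho]$ whenever $\rho'$ is obtained from $\rho$ by giving either value to one free variable. For any $k$-DNF $f$, the probability that $f|_\rho$ has no decision tree of depth at most $k$ is at most $(4k/\theta)^{k+1}$.*

*Proof (of Claim 4).* Discard contradictory terms and order the rest. The canonical tree for $f|_\rho$ repeatedly takes the first term that is not yet falsified and queries all its free variables. It stops when that term is satisfied or when all terms are falsified.

Suppose this tree has a path with more than $k$ queries. Choose one such path and keep its first $k+1$ queries. They form consecutive sets $I_1,\dots,I_r$, coming from terms $\tau_1,\dots,\tau_r$. Extend $\rho$ to $\rho'$ by giving the variables of each $I_i$ the values required by $\tau_i$. For each query, record its position in its term, its answer on the path, and whether it is the last query of its set. There are at most $(4k)^{k+1}$ records.

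From $\rho'$ and the record we can recover $\rho$. Indeed, $\tau_1$ is the first term not falsified by $\rho'$, and the record then identifies $I_1$. After resetting $I_1$ to the answers on the path, $\tau_2$ is the first term not falsified, and so on. Since $\Pr[\rho]\le\theta^{-(k+1)}\Pr[\rho']$, summing over all $\rho'$ and all records proves the claim. □

**Claim 5.** *Let $H$ have $n$ variables, with $n$ large in terms of $k$, and let $j\ge2$. If $H\circ\mathrm{OR}_{n^4}\circ\mathrm{AND}_{n^{10}}$ has a $(j+1,k)$-circuit with at most $n^k$ gates, then $H\circ\mathrm{OR}_{n^2}$ has a $(j,k)$-circuit with no more gates. The same holds with AND and OR interchanged.*

*Proof (of Claim 5).* For each of the $n^5$ bottom ANDs of the function, independently choose $J$ uniformly from $\{0,1,\dots,n^{10}\}$. If $J=0$, set all its variables to 1. Otherwise set all but the $J$-th variable to 1. Leave the $J$-th variable free with probability $1/n$, and set it to 0 with the remaining probability.

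Giving a free variable the value 0 multiplies the probability of a restriction by $n-1$. Giving it the value 1 multiplies the probability by $n$. So Claim 4 applies with $\theta=n-1$.

Each bottom gate of the circuit computes a $k$-DNF or the negation of one. Except with probability $n^k(4k/(n-1))^{k+1}=o(1)$, all these gates become decision trees of depth at most $k$. Except with probability at most $n^{-5}$, no AND has $J=0$, so each AND becomes 0 or a single variable. Finally, each of the $n$ ORs has at least $n^3/2$ free variables below it in expectation. By Chernoff's bound, all of them have at least $n^2$, except with probability $o(1)$.

Choose a restriction with these three properties, and set surplus free variables to 0. This gives the required circuit. The other case follows by complementing the input variables and the arguments of $H$. □

Let $F_0=F$, and let $n_0$ be its number of variables, so that $M\le n_0\le M^{O(1)}$. For $1\le j\le d-1$, obtain $F_j$ by composing $F_{j-1}$ with gates of fan-in $n_{j-1}^4$. These gates are ANDs for odd $j$ and ORs for even $j$. Then $F_j$ has $n_j=n_{j-1}^5$ variables. The formula $\Phi$ will compute $F_{d-1}$.

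**The lower bound.** Let $F_j^-$ be the restriction of $F_j$ in which the last layer of gates has fan-in $n_{j-1}^2$. For $j\ge2$ this fan-in equals $n_{j-2}^{10}$. So Claim 5, with $H=F_{j-2}$, turns a $(j+1,k)$-circuit for $F_j^-$ with at most $M^k$ gates into a $(j,k)$-circuit for $F_{j-1}^-$ with no more gates.

Suppose $F_{d-1}$ has a depth-$d$ circuit with at most $M^k$ gates. Restrict it to $F_{d-1}^-$ and apply this step for $j=d-1,\dots,2$. We obtain a $(2,k)$-circuit for $F_1^-$, and hence for its restriction $F$, with at most $M^k\le2^m$ gates. Such a circuit expresses $F$ or $\neg F$ as a disjunction of at most $2^m$ $k$-CNFs. By Claim 3, this is impossible for a no-instance.

**The upper bounds.** The function $F_{d-1}$ is $F$ with each variable replaced by a copy of a $\Pi_{d-1}$ formula $Q$. Put $W=n_0^4$. Then $Q$ is an AND of $W$ formulae of type $\Sigma_{d-2}$, and $\neg Q$ is an OR of $W$ formulae of type $\Pi_{d-2}$.

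Substitute $Q$ into a term with at most four negative literals, and distribute over the copies of $\neg Q$. The result is an OR of at most $W^4$ conjunctions of $\Pi_{d-1}$ and $\Pi_{d-2}$ formulae. Each conjunction is a $\Pi_{d-1}$ formula, after merging top gates and padding at the bottom with gates of fan-in one.

For a yes-instance, apply this to every term of (1), with the monotone separator from Lemma 1. We obtain a $\Sigma_d$ formula of length at most $s=M^{a_d}$, where the integer $a_d$ depends on $d$ but not on $k$. Take $a_d$ large enough that also $n_{d-1}\le s$. Now choose $k=Ca_d$. The lower bound $M^k$ is then exactly $s^C$.

It remains to construct $\Phi$ without knowing a good $w$. Let $G'_j$ consist of the first $k+1$ elements of $G_j$, and put
$$S_0=\bigwedge_{j=1}^R\ \bigvee_{i\in G_j'}x_i .$$
This is 1 on $X^+$, and it forces at least $R\ge K$ ones, so it is a separator. By distributivity, an OR of $k+1$ copies of $Q$ is an AND of $W^{k+1}$ disjunctions of $\Sigma_{d-2}$ formulae. Since $d\ge3$, each of these disjunctions is itself $\Sigma_{d-2}$. Substituting $Q$ into $S_0$ therefore gives a $\Pi_{d-1}$ formula. Let $\Phi$ be its disjunction with the formulae obtained above from the terms of $\Delta$. By (1), $\Phi$ computes $F_{d-1}$. Since $k$ is a constant, it can be written down in polynomial time. □

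**Corollary 2.** *Fix $d\ge3$ and $0<\varepsilon<1$. The following hold for depth-$d$ circuits and also for depth-$d$ formulae.*

1. *Deciding whether a given one has an equivalent of at most a given length is $\Sigma_2^p$-complete under many-one reductions.*
2. *Given one of length $N$, finding an equivalent whose length is within a factor $N^{1-\varepsilon}$ of the minimum is $\Sigma_2^p$-hard under Turing reductions.*

*Proof.* For (1), membership follows by guessing an equivalent no longer than the input and checking it on all assignments. Hardness is Theorem 3 with $C=2$.

For (2), take $C\ge3/\varepsilon$ and start from $\Phi$. If the current length $N$ is at most $(2s)^{1/\varepsilon}$, accept. Otherwise apply the approximation algorithm. Reject if the length fails to drop to at most $N/2$, and otherwise repeat with the new circuit. There are only logarithmically many rounds.

For a yes-instance, $N>(2s)^{1/\varepsilon}$ implies $N^{1-\varepsilon}s<N/2$, so we never reject. For a no-instance, every equivalent has length at least $s^C>(2s)^{1/\varepsilon}$, so we never accept. □

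**Theorem 4.** *For every $d\ge3$, the class $\mathrm{DEPTH}_d$ is* FP-*learnable with an* NP-*assistant if and only if $\mathrm{PH}=\mathrm P^{\mathrm{NP}}$.*

*Proof.* The class is evaluable, so Theorem 2 gives one direction. For the other, suppose a learner runs in time $(n+l)^b$ for an integer $b$. Apply Theorem 3 with $C=3b$. Take $l=s^2$, which is enough bits to encode a formula of length $s$ on at most $s$ variables.

Simulate the clocked learner and assistant on target $\Phi$ with an NP oracle, as in Theorem 2. Accept if the output is a depth-$d$ circuit equivalent to $\Phi$. A yes-instance is accepted. The output has at most $(s+s^2)^b\le s^C$ bits, and hence at most $s^C$ gates, so a no-instance is rejected. Thus $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}$. □

The simulations in Theorems 2 and 4 also apply to bounded-error randomized learners. They then give $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$, which again collapses the hierarchy. In contrast, by [7] a randomized learner with an NP-assistant learns CIRCUITS, and learns DNFs when one more layer of gates is allowed in the output. Unless the hierarchy collapses, that layer cannot be removed.

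Our lower bounds rely on the model's requirement that the output belong to the target class. We leave open whether a deterministic learner with an NP-assistant can learn DNFs using arbitrary circuits as hypotheses. We also do not know whether the gap in Theorem 3 can be made exponential, as it is for DNFs.
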